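# Anomaly Search under Mutual Masking in Hierarchical Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical search finds $K$ anomalies among $M$ processes with $O(K\log(M/c))$ samples of cost $c$, provided that aggregated anomalies never hide one another. Under composite hypotheses this proviso can fail, since deviations of different types can cancel. We determine the resulting cost for uniformly placed anomalies. If nothing is assumed about nodes with several anomalies, the extra cost is at most of order $K^2\log(\min\{M,1/c\}/K^2)+K^2$, and this is tight. In the additive Gaussian model, the extra cost is a power of $K$ fixed by the dimension of the anomalous parameter set and the smallest number of anomalies that can cancel. For real amplitudes of either sign it is $\Theta(K^{4/3})$ if declared processes can be removed from the tree, and $\Theta(K^{5/3})$ if they cannot. With removal, masking is free above dimension two. The bounds on the Bayesian risk match up to constant factors, apart from a polylogarithmic gap at dimension two with removal.

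## I. Introduction

Monitoring systems often read many data streams through a fixed hierarchy of aggregates. One reading can then rule out many streams at once. However, an increase in one stream may be offset by a decrease in another, leaving an aggregate that looks normal.

Wolff, Gafni, Revach, Shlezinger and Cohen [1] introduced Hierarchical Dynamic Search (HDS) for anomalies with unknown parameters. For $K$ targets they bound its Bayesian risk by $O(cK\log(M/c))$. Two assumptions support this bound. Their AS3 allows a declared process to be removed from the tree. Their AS4 requires a node with several anomalies to resemble a singly anomalous node more than a normal one. AS4 fails already for Gaussian mean shifts in $\{-1,1\}$.

We ask: *what does search cost without AS4, and what is removal then worth?*

Opposite anomalies on sibling leaves are invisible at every internal node, so the prior matters. We use the uniform prior, which also describes a tree whose leaves were assigned at random. A birthday argument then suggests scanning about $K^2$ nodes to separate all anomalies. We show that this is optimal, up to a logarithmic correction that we determine, when pairs cancel exactly. Otherwise it can be improved by a power of $K$. The optimal policy works from the bottom of the tree upward, using each removal to expose the faint residuals of other clusters.

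Section II gives the model and earlier work. Section III presents the policies and their guarantees, Section IV evaluates examples, and Section V concludes. Complete proofs are in the appendices.

## II. System Model and Preliminaries

### A. Problem Formulation

**Anomaly Detection:** The processes are the $M=2^L$ leaves of a binary tree whose root has depth $0$. A known number $K\ge2$ of labelled anomalies occupy distinct, uniformly random leaves. We assume $M\ge16K^2$. Logarithms are binary, and
$$a=\lceil\log K\rceil+2,\qquad \Lambda=\log(M/c).$$
The nodes at depth $a$ are called *cells*. Note that $4K\le 2^a<8K$.

**Hierarchical Sampling:** One node is sampled at a time. Samples are independent given the anomalies and the actions. The *general model* assumes only that the fixed-size local tests on which HDS is built exist:

- **H1.** For each $\delta>0$, an anomaly-free node can be distinguished from a node with exactly one anomaly with error probability at most $\delta$, using a number of samples that depends only on $\delta$.

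In the *additive model*, anomaly $i$ has an unknown parameter $\theta_i\in\Theta_1\subset\mathbb R^p$. The parameters are i.i.d. with known law $\nu$, independently of the locations. A sample of node $u$ has law $\mathcal N(S_u,I_p)$, where $S_u$ is the sum of the parameters under $u$. Fix an integer $m\ge2$ and a number $\alpha\ge0$.

- **H2.** There are $B,\Delta>0$ such that every element of $\Theta_1$ has norm at most $B$, and every sum of $1,\dots,m-1$ elements, with repetition allowed, has norm at least $\Delta$.
- **H3.** There is $A$ such that every ball of radius $x$ has $\nu$-measure at most $Ax^\alpha$.
- **H4.** There are points $\vartheta_1,\dots,\vartheta_m$ with sum zero, an $\alpha$-dimensional subspace $V$, a cube $Q\subset V$ centered at $0$, and $\omega>0$ such that $\nu\ge\omega\,\mathrm{Unif}(\vartheta_k+Q)$ for each $k$. For $\alpha=0$, take $Q=\{0\}$.

Thus $m$ is the smallest number of anomalies that can cancel, and $\alpha$ is the dimension of the parameter set. H2 implies H1, and H4 is used only for lower bounds. Put
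$$\beta=m-1+\alpha/2 .$$

**Search Policy:** A policy samples adaptively and makes $K$ irrevocable declarations. *With removal*, a declared leaf stops contributing to all later samples. *Without removal*, declarations do not affect the samples.

**Aim:** For a sampling cost $c\in(0,1)$, the Bayesian risk is $R=P_{\rm err}+c\,\mathbb E\tau$. Here $\tau$ is the number of samples and $P_{\rm err}$ is the probability that the declared set is wrong. The minimal risks with and without removal are $R^*_{\rm rem}$ and $R^*_{\rm keep}$. We express them through
$$\Phi(W)=\min\{1,\ c(K\Lambda+W)\},$$
so that $W$ is the number of samples attributable to masking. The symbols $C,\lesssim,\asymp$ denote or hide constants independent of $K,M,c$.

### B. Related Literature

The problem is a sequential design of experiments in the sense of Chernoff [2]. Wang, Cohen and Zhao [3] treat tree search with known distributions. Their multi-target analysis excludes masking by a monotonicity condition, as [1] does by AS4. The policy of [4] assumes that every ancestor of a target has an abnormal mean.

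The closest result on cancellation is by Malloy and Nowak [5, Thm. 2]. They sense dyadic intervals under an energy constraint. For a uniformly random signed support, they obtain expected support error $K\epsilon$ from at most $8K/\epsilon+2K\log(M/K)$ measurements. They observe that their method therefore needs order $K^2$ measurements for exact recovery. The upper bound in Theorem 3 is a sequential version of their isolation idea. To our knowledge, the lower bounds for masking and the subquadratic rates are new.

When arbitrary linear measurements are allowed [6], [7], the measurements can be redesigned to break a cancellation. A fixed tree does not permit this.

We use three established devices: the backtracking walk with chains below the leaves [8], heavy-path decomposition [9], and the analysis of peeling through stopping sets [10].

## III. Bottom-Up Peeling Search

### A. Algorithm Design

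We begin with the additive model with removal.

**Rationale:** With $N$ samples, one can scan depth $\log N$ at constant precision or measure the root to precision $N^{-1/2}$. A cluster of $m$ anomalies escapes both if it shares a node at depth $\log N$ and its sum is smaller than $N^{-1/2}$. The expected number of such clusters is about $K^mN^{-\beta}$, which suggests a cost of $K^{m/\beta}$. To attain it, a policy must also handle clusters that cancel other clusters, including those created by earlier removals.

Attach to each leaf an infinite chain of copies. Sampling a copy means sampling the leaf. A node is *empty* if it contains no undeclared anomaly. Let $\varepsilon=2^{-\beta-4}$, let $\delta$ be a sufficiently small constant depending on $\varepsilon$, and let $\ell=\lceil\log(1/c)\rceil$.

**Locate$(w)$:** Start a walk at $w$, or at its leaf if $w$ is a copy. At each step, apply the test of H1 to each child. Move to a child that tests anomalous, or to the parent if there is none. On reaching the $\ell$-th copy of a leaf, declare that leaf. Give up on leaving the starting subtree or after $3(L+\ell)$ steps.

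**Sweep$(v,t,j,b)$:** Start with all nodes $t$ levels below $v$. For $j$ generations, replace the current nodes by those of their children whose sample mean has norm at least $\frac12\Delta2^{-b/2}$. Each mean uses $O(2^b\log(j+2))$ fresh samples, enough that its noise reaches this threshold with probability at most $\delta/(j+1)$. Finally, run Locate on every node $b$ levels below a surviving node.

**Peel$(v,N)$:** Let $N=2^n$. For $0\le t\le n$ and $j\ge0$, set
$$z(t)=\min\{t,n-t\},\qquad b(t,j)=n-t-\lceil5\log(1+z(t)+j)\rceil .$$
A *round* runs Sweep$(v,t,j,b(t,j))$ for all pairs with $b(t,j)\ge0$, and ends early if a leaf is declared. Peel repeats rounds. When it has made $k$ declarations, it returns after $k+1$ consecutive rounds without a further one.

**Budgets:** Define
$$\psi(N)=\begin{cases}N^{\beta/m},&\alpha<2,\\ N/\log^6(2N),&\alpha=2,\\ N,&\alpha>2.\end{cases}$$
For $0\le d\le a$, let $N_d$ be the least power of two with $\psi(N_d)\ge C_02^{a-d}$, where $C_0$ is a large constant.

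> **Algorithm 1: Bottom-Up Peeling**
> 1. For $d=a,a-1,\dots,0$, run Peel$(v,N_d)$ on every node $v$ at depth $d$.
> 2. For $s=1,2,\dots$, run Peel$(\text{root},2^sN_0)$.

All our policies stop after $K$ declarations. If $\lfloor1/c\rfloor$ samples are used first, they stop and complete the declared set arbitrarily.

### B. Performance Analysis

**Theorem 1.** *Assume H2–H4 and $(m,\alpha)\ne(2,0)$. Then*
$$R^*_{\rm rem}\asymp\begin{cases}\Phi(K^{m/\beta}),&\alpha<2,\\ \Phi(0),&\alpha>2.\end{cases}$$
*For $\alpha=2$, we have $\Phi(0)\lesssim R^*_{\rm rem}\lesssim\Phi(K\log^7K)$.*

*Proof:* See Appendices A–D. In outline, Peel can be blocked only by certain *hidden* subsets of the anomalies. Counting all such subsets shows that, whatever the order of removal, each processed node retains $O(1)$ anomalies in expectation. Depth $d$ then costs about $2^dN_d$, in addition to the walks that confirm targets. For the converse, we reveal everything except the position of one nearly cancelling cluster. ∎

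### C. Search without Removal

Removal can be simulated. Suppose $u$ contains $k$ declared leaves. Subtract one sample of each of them from a sample of $u$, and average $k+1$ independent copies of the result. This has exactly the law of a sample after removal, and it costs $(k+1)^2$ samples. We use this device only inside cells, where $k$ is small.

> **Algorithm 2: Cellwise Peeling**
> For $s=0,1,\dots$, run Peel$(v,2^s)$ on every cell $v$, with simulated removal.

**Theorem 2.** *Assume H2–H4 and $(m,\alpha)\ne(2,0)$. Then*
$$R^*_{\rm keep}\asymp\Phi(K^{1+1/\beta}).$$

*Proof:* See Appendices C and D. The converse rests on the fact that a cluster's residual can be absorbed into the unknown parameter of another anomaly in the same cell. Detecting the residual then requires samples inside that cell, which on average receives an $O(1/K)$ share of the budget. ∎

### D. Arbitrary Interactions

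In the general model we use isolation alone, with $\varepsilon=1/32$.

> **Algorithm 3: Isolation**
> For $s=0,1,\dots$, run Locate on every node at depth $\min\{a+s,L\}$ that contains no declared leaf.

**Theorem 3.** *Let*
$$W_0=K^2\Big(1+\log_+\frac{\min\{M,1/c\}}{K^2}\Big).$$
*Under H1 alone, both minimal risks are $O(\Phi(W_0))$. Under H2–H4 with $(m,\alpha)=(2,0)$, both are $\asymp\Phi(W_0)$.*

*Proof:* See Appendices C and D. Beyond depth $2\log K$, each pass doubles the cost and halves the bound on the probability of being needed. ∎

The guarantees of [1] concern finite parameter sets, for which we obtain the following.

**Corollary 1.** *Let $\Theta_1\not\ni0$ be finite, let $\nu$ have full support, and let the shortest nonempty zero-sum sequence from $\Theta_1$ have length $m$. Both minimal risks are $\asymp\Phi(W_0)$ if $m=2$, and $\asymp\Phi(K^{m/(m-1)})$ if $m\ge3$.*

*Proof:* H2–H4 hold with $\alpha=0$. ∎

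### E. Discussion

For $\alpha=0$, removal does not change the order of the risk. For every $\alpha>0$ it reduces the masking cost by a power of $K$. Its value is that it eliminates the uncertainty about the parameters of anomalies already found.

The polylogarithmic gap in Theorem 1 at $\alpha=2$ remains open. We also assume a known $K$ and equal noise at all levels, and we do not optimize constants.

## IV. Analytical Evaluations

The table gives the masking cost $W$ for uniform $\nu$. Each entry follows from Theorems 1–3.

| $\Theta_1$ | $(m,\alpha)$ | With removal | Without removal |
|---|---|---|---|
| $\{-1,1\}$ | $(2,0)$ | $W_0$ | $W_0$ |
| $\{-2,1\}$ | $(3,0)$ | $K^{3/2}$ | $K^{3/2}$ |
| $[-2,-1]\cup[1,2]$ | $(2,1)$ | $K^{4/3}$ | $K^{5/3}$ |
| $[-2.4,-2]\cup[1,1.2]$ | $(3,1)$ | $K^{6/5}$ | $K^{7/5}$ |
| $1\le\lVert\theta\rVert\le2$ in $\mathbb R^2$ | $(2,2)$ | $O(K\log^7K)$ | $K^{3/2}$ |
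| $1\le\lVert\theta\rVert\le2$ in $\mathbb R^3$ | $(2,3)$ | $0$ | $K^{7/5}$ |

When $M$ and $1/c$ are polynomial in $K$, we have $K\Lambda\asymp K\log K$. Every power of $K$ above one in the table then dominates the cost of unmasked search.

## V. Conclusions

When anomalies can cancel, the cost of hierarchical search can be superlinear in their number. We identified the optimal exponent in terms of the length of the shortest cancellation and the dimension of the parameter set, with and without removal of declared processes.

## Appendix A: The Subroutines

We analyze the *ideal run*. It has no time limit, and any declaration of an empty leaf is skipped while the walk continues. Let $T$ be its number of samples. Statements about a subroutine are conditional on all locations, all parameters and the past.

**Lemma 1.** *Locate uses $O(\Lambda)$ samples, and $O(1)$ in expectation on an empty node. On a node with exactly one undeclared anomaly, it succeeds with probability at least $1-\varepsilon/2$. The actual policy satisfies*
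$$R\le2c+2c\,\mathbb E\min\{T,1/c\}.\tag{1}$$

*Proof:* The first bound is the step limit. In an empty subtree each step goes up with probability at least $1-2\delta$, so the expected number of steps is at most $1/(1-4\delta)$.

With one anomaly, each step moves toward its $\ell$-th copy with conditional probability at least $1-2\delta$. The probability that, for some $s$, more than $s/3$ of the first $s$ steps are wrong is at most $\sum_{s\ge1}2^s(2\delta)^{s/3}\le\varepsilon/2$. Otherwise the distance falls by at least $s/3$ in the first $s$ steps, for every $s$. The walk then stays in its subtree and arrives in time.

From an empty leaf, the walk reaches the $\ell$-th copy before going above the leaf with probability at most $(\delta/(1-\delta))^\ell\le c^2$, by gambler's ruin. At most $1/c$ steps precede the time limit. Hence the actual and ideal runs differ before the limit with probability at most $c$. Since $\mathbb P(T>1/c)\le c\,\mathbb E\min\{T,1/c\}$, (1) follows. ∎

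Let $U$ be a set of anomalies under $v$. Measure depths from $v$, and let $S_u$ sum only over members of $U$. Call $i\in U$ *accessible* if there is a pair $(t,j)$ with $b=b(t,j)\ge0$ such that:

- the nodes containing $i$ at depths $t+1,\dots,t+j$ satisfy $\|S_u\|\ge\Delta2^{-b/2}$;
- the node containing $i$ at depth $t+j+b$ contains no other member of $U$.

Call $U$ *$N$-hidden in $v$* if it is nonempty and has no accessible member. A singleton is never hidden. Let $Z(v,N)$ be the largest size of an $N$-hidden subset of the original anomalies under $v$, or $0$ if there is none.

**Lemma 2.** *If Peel$(v,N)$ starts with $X$ undeclared anomalies under $v$, its expected cost is*
$$O\big((1+X)^3N+X^3N^{2/5}\Lambda\big).$$
*With probability at least $1-2\varepsilon$, it leaves at most $Z(v,N)$ of them.*

*Proof:* In a sweep, each generation has at most $X$ nonempty nodes. The expected number $e_s$ of empty nodes satisfies $e_0\le2^t$ and $e_{s+1}\le2\delta(e_s+X)$, so $e_s\le2^t+X$. By Lemma 1, the sweep has expected cost
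$$O\big((1+X)2^{t+b}(j+1)^2+X\Lambda\big).$$
A round has at most $2N^{2/5}$ sweeps, and
$$\sum_{t,j}2^{t+b}(j+1)^2\le N\sum_{t,j}(1+z(t)+j)^{-3}\lesssim N.$$
There are at most $(X+1)^2$ rounds, which gives the cost bound.

If the undeclared set has an accessible member, a round fails with probability at most $\delta+\varepsilon/2\le\varepsilon$. Thus Peel returns while such a member exists with probability at most $\sum_{k\ge0}\varepsilon^{k+1}\le2\varepsilon$. ∎

## Appendix B: Counting Hidden Sets

**Lemma 3.** *Assume H2 and H3. Let $U$ consist of $r\ge2$ labelled anomalies on distinct uniformly random leaves under $v$, with i.i.d. parameters. For $N=2^n$,*
$$\mathbb P(U\text{ is }N\text{-hidden})\le C^rN^{-\beta},\tag{2}$$
$$\mathbb P(U\text{ is }N\text{-hidden})\le r!\,\big(C_1/\psi(N)\big)^r.\tag{3}$$

*Proof:* Independent uniform leaves are distinct with probability at least $r!/r^r\ge e^{-r}$. At the price of a factor $e^r$, we therefore place the anomalies independently and intersect all events with distinctness.

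**Step 1: Deterministic consequences.** Suppose $U$ is hidden. Let $D_i$ be the first depth at which $i$ is alone, and let $f_i=(D_i-n)_+$.

Fix $t\le n$. Suppose every node containing $i$ at depth at least $t$ has $\|S_u\|\ge\mu$, where $0<\mu\le\Delta$. We claim that
$$\mu^2\lesssim2^{t-n}(1+z(t)+f_i)^5.\tag{4}$$
Put $y=1+z(t)+f_i$, $j=64y$ and $b=b(t,j)$. Since $\lceil5\log(65y)\rceil\le37y$, we have $t+j+b\ge n+f_i\ge D_i$. If $\mu^2\ge\Delta^22^{-b}$, then $b\ge0$ and $i$ is accessible. Hence $\mu^2<\Delta^22^{-b}$, which gives (4).

If the node containing $i$ at depth $n-s$ has fewer than $m$ members, H2 allows $\mu=\Delta$. Then $2^s\lesssim(1+s)^5(1+f_i)^5$, so
$$s<\sigma(f_i),\qquad\text{where }\sigma(f)=\lceil C+10\log(1+f)\rceil.\tag{5}$$

Next, let $u$ have depth $t\le n$ and $r_u\ge1$ members, and let $J_u$ be their largest $f_i$. By the triangle inequality, some occupied child has a ratio of $\|S\|$ to member count at least $\|S_u\|/r_u$. Iterating gives a path along which all sums have norm at least $\|S_u\|/r_u$. Applying (4) with $\mu=\Delta\|S_u\|/(Br_u)$ yields
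$$\|S_u\|^2\lesssim r_u^2\,2^{t-n}(1+z(t)+J_u)^5.\tag{6}$$

**Step 2: Proof of (2).** Suppose $J_v=f$, attained by $i$. If $f\ge1$, another member shares the node of $i$ at depth $n+f-1$. If $\sigma(f)\le n$, then by (5) at least $m-1$ others share its node at depth $n-\sigma(f)$. A union bound shows that these conditions on the locations have probability
$$\lesssim r^m2^{-(m-1)(n-\sigma(f))-f}.$$
When $\sigma(f)>n$, this bound follows from the first condition alone, or is trivial if $f=0$.

Given the locations, H3 bounds the probability of (6) at $u=v$ by $Cr^\alpha(1+f)^{5\alpha/2}N^{-\alpha/2}$. Since $2^{\sigma(f)}$ is polynomial in $f$, summing the product over $f$ proves (2).

**Step 3: Encode the configuration.** From each occupied node, continue to the child with more members, breaking ties to the left. This partitions the occupied nodes into $r$ heavy paths, one for each member. Let the path of $i$ start at node $u_i$, which has depth $d_i$ and $r_i$ members.

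One path starts at $v$. For every other $i$, the parent of $u_i$ lies on the path of a member $\pi(i)$. Thus $\pi$ is a rooted labelled tree, with $r^{r-1}\le e^rr!$ possible values. The members of $u_i$ are $i$ and its descendants in $\pi$.

Moreover, $D_i$ is the maximum of $d_i$ and the $d_k$ with $\pi(k)=i$. So $(\pi,d)$ determines all $r_i$, $f_i$ and $J_{u_i}$, and
$$\sum_if_i\le2F,\qquad\text{where }F=\sum_i(d_i-n)_+.$$
The sizes $r_i$ of the nodes $u_i$ containing a given member $k$ at least double from each to the next larger one. Consequently,
$$\sum_i\sqrt{r_i}=\sum_k\sum_{i:\,k\in u_i}r_i^{-1/2}\le4r,\qquad \sum_i\frac{J_{u_i}}{r_i}\le\sum_kf_k\sum_{i:\,k\in u_i}\frac1{r_i}\le4F.\tag{7}$$
In particular, $\prod_ir_i\le C^r$.

Members $i$ and $\pi(i)$ share a node at depth $d_i-1$. Exposing locations from the root of $\pi$ shows that $(\pi,d)$ has probability at most $2^r2^{-\sum d_i}$.

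Now expose parameters from the leaves of $\pi$. Each $S_{u_i}$ contains the fresh variable $\theta_i$. Hence H3 bounds the conditional probability of each constraint (6) with $d_i\le n$. To simplify the product, use (7), the inequality
$$1+z+J_{u_i}\le(1+z)\,r_i\,(1+J_{u_i}/r_i),$$
and the bound $\log(1+y)\le C_\eta+\eta y$, valid for any $\eta>0$. Setting $z(d)=0$ for $d>n$, we obtain
$$\mathbb P(\pi,d,\ U\text{ hidden})\le C_\eta^r\,2^{\eta F-\sum_i\phi(d_i)}\prod_i(1+z(d_i))^{5\alpha/2},\tag{8}$$
where $\phi(d)=d+\frac\alpha2(n-d)_+$.

For $d^*\in\{0,n\}^r$, put $Y=\sum_i|d_i-d_i^*|$. Both $F$ and $\sum_iz(d_i)$ are at most $Y$. So, for any $\eta>0$, the probability in (8) is also at most
$$C_\eta^r\,2^{\eta Y-\sum_i\phi(d_i)}.\tag{9}$$

**Step 4: Proof of (3).** It suffices to bound the sum over $d$, for each $\pi$, by $(C/\psi(N))^r$.

*Case $\alpha>2$.* Here $\phi(d)\ge n+\kappa|d-n|$ with $\kappa=\min\{1,\alpha/2-1\}$. Take all $d_i^*=n$ and $\eta=\kappa/2$ in (9). The sum is at most $(C/N)^r$.

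*Case $\alpha=2$.* Here $\sum_i\phi(d_i)=rn+F$. With $\eta=1/2$, the sum of (8) factorizes and is at most $(C(n+1)^6/N)^r$.

*Case $\alpha<2$.* Put $\kappa=1-\alpha/2$, so that $\phi(d)\ge\alpha n/2+\kappa d$. Let $k_0=\lfloor r/m\rfloor$. Set $d_i^*=0$ for the $k_0$ smallest depths and $d_i^*=n$ for the rest.

The number of occupied nodes at depth $t$ is $q(t)=\#\{i:d_i\le t\}$. At most $k_0$ of them have $m$ or more members. By (5), member $i$ lies in a node with fewer than $m$ members at no more than $\sigma(f_i)$ depths $t<n$. Therefore
$$\sum_i(d_i^*-d_i)_+=\sum_{t<n}(q(t)-k_0)_+\le\sum_i\sigma(f_i)\le Cr+Y/4.$$
It follows that $\sum_id_i\ge(r-k_0)n+Y/2-Cr$. Since $\alpha/2+\kappa(1-1/m)=\beta/m$, we get
$$\sum_i\phi(d_i)\ge rn\beta/m+\kappa Y/2-Cr.$$
Take $\eta=\kappa/4$ in (9). Summing over $d$ and the at most $2^r$ choices of $d^*$ gives $(CN^{-\beta/m})^r$. ∎

## Appendix C: Upper Bounds in Theorems 1–3

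Guessing without sampling has risk at most $1$. By (1), it remains to bound $\mathbb E\min\{T,1/c\}$.

Let $r_v$ be the original number of anomalies in cell $v$. Since $\mathbb P(r_v\ge r)\le\binom Kr2^{-ar}\le1/r!$, every fixed exponential moment of $r_v$ is bounded.

**Step 1: Algorithm 1.** Because $(m,\alpha)\ne(2,0)$, there is $\lambda\in(1/2,1]$ with $\psi(2^sN)\gtrsim2^{\lambda s}\psi(N)$ for all $s\ge0$. Put $k_d=2^{a-d}$. For $v$ at depth $d$, a union bound over subsets and (3) give
$$\mathbb EZ(v,2^sN_d)^3\le\sum_{r\ge2}r^3\Big(\frac{C_1k_d}{\psi(2^sN_d)}\Big)^r\lesssim2^{-2\lambda s},\tag{10}$$
provided $C_0$ is large enough.

If a call to Peel starts with $X$ anomalies and leaves $X'$, Lemma 2 gives
$$\mathbb EX'^3\le\mathbb EZ^3+2\varepsilon\,\mathbb EX^3.\tag{11}$$
Let $\xi_d$ be the largest value of $\mathbb EX^3$ among the calls at depth $d$ in line 1. Then $\xi_a\lesssim1$. A parent inherits what its two children leave, so $\xi_{d-1}\le C+16\varepsilon\xi_d$. Since $\varepsilon\le1/32$, all $\xi_d$ are uniformly bounded.

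For $\alpha<2$, $\alpha=2$ and $\alpha>2$, respectively, $N_d$ is at most a constant times $k_d^{m/\beta}$, $k_d\log^6(2k_d)$ and $k_d$. In each case $N_d\lesssim k_d^2$. By Lemma 2, line 1 has expected cost
$$\lesssim\sum_{d=0}^a2^d(N_d+k_d^{4/5}\Lambda)\lesssim K\sum_{d=0}^a\frac{N_d}{k_d}+K\Lambda.$$
The first term is $O(K^{m/\beta})$, $O(K\log^7K)$ and $O(K\log K)$ in the three cases. The last of these is $O(K\Lambda)$.

Let $X_s$ be the number left before call $s$ of line 2. By (10) and (11), $\mathbb EX_s^3\lesssim2^{-2\lambda s}$. The call occurs only if $X_s\ge1$, so line 2 has expected cost
$$\lesssim\sum_s2^{-2\lambda s}\big(2^sN_0+(2^sN_0)^{2/5}\Lambda\big)\lesssim N_0+K\Lambda.$$
This proves the upper bounds in Theorem 1.

**Step 2: Algorithm 2.** Condition on the assignment of anomalies to cells. Let $p_{v,s}$ be the conditional probability that cell $v$ is nonempty when pass $s$ begins. By (2), a union bound and Lemma 2,
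$$p_{v,s+1}\le C^{r_v}2^{-\beta s}+2\varepsilon p_{v,s}.$$
Hence $p_{v,s}\lesssim C^{r_v}2^{-\beta s}$.

Simulated removal multiplies the cost in $v$ by at most $(1+r_v)^2$. Put $G=\sum_vC_2^{r_v}$ for a large constant $C_2$. Then $\mathbb EG\lesssim K$, and $\mathbb EG^2\lesssim K^2$ by Cauchy–Schwarz.

Pass $s$ occurs only if some cell is nonempty. By Lemma 2, its conditional expected cost is
$$\lesssim2^sG\min\{1,G2^{-\beta s}\}+2^{(2/5-\beta)s}G\Lambda.$$
Since $\beta>1$,
$$\mathbb ET\lesssim\sum_s2^s\min\{K,K^22^{-\beta s}\}+K\Lambda\lesssim K^{1+1/\beta}+K\Lambda.$$

**Step 3: Algorithm 3.** This policy never samples a node containing a declared leaf, so it applies with or without removal. Let $u_s$ be the expected number of undeclared anomalies before pass $s$. A given anomaly shares its node in that pass with probability at most $2^{-s}$. Hence $u_{s+1}\le K2^{-s}+\varepsilon u_s$, and $u_s\lesssim K2^{-s}$.

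By Lemma 1, pass $s$ has expected cost
$$\lesssim\min\{K2^s,M\}\min\{1,K2^{-s}\}+K2^{-s}\Lambda.$$
The sum over $s$ with $K2^s\le1/c$ is $O(W_0+K\Lambda)$. Let $s_0$ be the first remaining index. All passes from $s_0$ onward add at most $u_{s_0}/c\lesssim K^2$ to $\mathbb E\min\{T,1/c\}$. ∎

## Appendix D: Lower Bounds in Theorems 1–3

Fix any policy with $\mathbb E\tau<\infty$. We use the chain rule for Kullback–Leibler (KL) divergence, under which a sample whose mean is shifted by $S$ contributes $\|S\|^2/2$.

**Step 1: The bound $R\gtrsim\Phi(0)$.** We may assume $P_{\rm err}\le1/8$. Anomaly $i$ is alone in its cell with probability at least $3/4$. Condition on this event. The conditional error probability is at most $e=\frac43P_{\rm err}$, and the cell has $M'\ge\max\{4,\sqrt M/2\}$ leaves.

Let $E$ be the event that the first leaf declared in this cell is the leaf of $i$. Its probability is at least $1-e$. Keep the configuration and the event fixed, but generate the observations with $i$ moved elsewhere in its cell:

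- If $i$ is moved to an independent uniform leaf, $E$ has probability at most $1/M'$.
- If $i$ is moved to the sibling leaf, $E$ implies an error and has probability at most $e$.

Until the first declaration in the cell, only nodes strictly inside it have different means, and they differ by at most $B$. Let $T_i$ count the samples of those nodes. By data processing,
$$\tfrac{B^2}{2}\,\mathbb E[T_i\mid i\text{ alone}]\ge(1-e)\ln\max\{M',1/e\}-\ln2.$$
Summing over $i$ gives $\mathbb E\tau\gtrsim K\log(M/P_{\rm err})$.

If $P_{\rm err}\le\sqrt c$ or $c\ge M^{-2}$, this is $\gtrsim K\Lambda$. Otherwise $K\le c^{-1/4}$, and $cK\Lambda\lesssim\sqrt c<P_{\rm err}$. In either case $R\gtrsim\Phi(0)$.

For bounded $K$, every masking term is $O(K\Lambda)$. We may therefore assume from now on that $K$ is large.

**Step 2: A nearly cancelling cluster exists.** Let $K\le N\le M/C_3$ be an integer. Choose the least $d$ with $2^d\ge1024N/\omega$. For $C_3$ large, nodes at depth $d$ have at least $2m$ leaves. For a small constant $\eta$, put
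$$x=\begin{cases}\eta/\sqrt N&\text{with removal},\\ \eta\sqrt{K/N}&\text{without removal}.\end{cases}$$

Write $\nu$ as a mixture in which $\mathrm{Unif}(\vartheta_1+Q)$ has weight $\omega$. An anomaly with label above $K/2$ is *flexible* if its parameter is drawn from that component. A cell is a *host* if it contains a flexible anomaly.

The number of hosts is at most $K$ and has mean at least $3\omega K/8$. It is therefore at least $\omega K/8$ with probability at least $\omega/4$. Condition on locations and mixture indicators of the labels above $K/2$ for which this holds.

The hosts contain at least $\omega2^d/64$ nodes at depth $d$. However the remaining labels are placed, at least $\omega2^d/128\ge8N$ of these nodes are unoccupied.

Call a set of $m$ labels, each at most $K/2$, *bad* if:

- they are the only anomalies in some depth-$d$ node of a host;
- their sum $S$ lies in $V$ and satisfies $\|S\|\le x$.

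Let $\rho$ be the probability of the second condition. H4 gives $\rho\gtrsim x^\alpha$. This is immediate for $\alpha=0$, and otherwise holds because a sum of $m$ uniform points of $Q$ has a density on $V$ that is continuous and positive at $0$.

The first condition has probability $\asymp2^{-d(m-1)}$. Indeed, a constant fraction of the nodes is eligible, and another anomaly enters the same node with probability at most $2K2^{-d}\le1/2$.

The number of bad sets thus has mean $\asymp\zeta$, where $\zeta=K^mN^{-(m-1)}\rho$. Distinct bad sets are disjoint, and two given disjoint sets are both bad with probability $\lesssim(N^{-(m-1)}\rho)^2$. The second moment is therefore $\lesssim\zeta+\zeta^2$, and
$$\mathbb P(\text{a bad set exists})\gtrsim\min\{1,K^mN^{-(m-1)}x^\alpha\}.\tag{12}$$

**Step 3: The cluster is hard to find.** Select the bad set with the smallest label. Condition further on its labels, its locations relative to its node, all other locations, and the parameters of all labels at most $K/2$.

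Its node $w$ is now uniform on the depth-$d$ nodes of hosts that contain no other anomaly, since moving the cluster among these nodes preserves everything conditioned on. The flexible parameters remain independent and uniform.

Say that the policy *touches* $w$ if, having used at most $N$ samples, it samples a node or declares a leaf in the subtree of $w$. A correct termination within $N$ samples must touch $w$. Let $P_0$ be the law of the run with the cluster deleted. At most $N+K\le2N$ depth-$d$ nodes are touched, so
$$\operatorname{avg}_wP_0(\text{touch }w)\le1/4.\tag{13}$$

*With removal.* Modify $P_0$ by adding $S$ to the means of the proper ancestors of $w$. The resulting run agrees with the true one until $w$ is touched. Over $N$ samples, the KL divergence from $P_0$ to the modified law is at most $Nx^2/2=\eta^2/2$. By Pinsker's inequality and (13), the true probability of touching $w$ is at most $1/2$ for small $\eta$.

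*Without removal.* Fix a flexible anomaly $h$ in the cell of $w$. Replace its parameter by $\tilde\theta-S$, where $\tilde\theta$ is uniform on $\vartheta_1+Q$. Since $S\in V$, this changes the true law by $O(x)=O(\eta)$ in total variation.

Compare the result with $P_0$ at $\theta_h=\tilde\theta$. The mean of a node $u$ outside the subtree of $w$ is shifted by
$$S\big(\mathbf 1\{u\text{ contains }w\}-\mathbf 1\{u\text{ contains }h\}\big).$$
This shift vanishes unless $u$ lies strictly inside the cell of $w$. Let $P_w'$ be $P_0$ with these shifts. It agrees with the altered true run until $w$ is touched.

Any given cell contains $w$ with probability at most $2^{d-a}/(\omega2^d/128)\le32/(\omega K)$. Over $N$ samples, therefore,
$$\operatorname{avg}_wD(P_0\|P'_w)\le\frac{x^2}{2}\cdot\frac{32N}{\omega K}=\frac{16\eta^2}{\omega}.$$
By Pinsker's and Jensen's inequalities and (13), the true probability of touching $w$ is again at most $1/2$ for small $\eta$.

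**Step 4: Convert to risk.** Let $\tau'=\tau$ on a correct decision and $\tau'=\infty$ otherwise. Put $W=K^{m/\beta}$ with removal and $W=K^{1+1/\beta}$ without it. If $W\le K$, Step 1 suffices. Otherwise, (12) and Step 3 give
$$\mathbb P(\tau'>N)\gtrsim\min\{1,(W/N)^\beta\}$$
for $K\le N\le M/C_3$. By monotonicity, this extends to all real $0<N\le M/C_3$. Hence
$$R\ge c\,\mathbb E\min\{\tau',1/c\}\gtrsim c\int_0^{\min\{M,1/c\}}\min\{1,(W/N)^\beta\}\,dN.$$
The constant $C_3$ has been absorbed because the integrand is nonincreasing.

Since $W\le K^2\le M$, the right side is at least $\min\{1,cW\}$. For $(m,\alpha)=(2,0)$ we have $\beta=1$ and $W=K^2$, and it is at least $\min\{1,cW_0\}$. Together with Step 1, this proves all three lower bounds. ∎
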